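# THE BANDWIDTH OF NOISY VALIDATION: HOW MUCH INDEPENDENCE DOES A READER PANEL NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Predictors are often compared through panels of readers whose errors are only partly independent. We determine what each order of independence is worth. Suppose that $n$ objects receive $J$ readings each, and that the errors lie in a range of length $2b$ and have zero cross moments up to order $k$. A large panel then acts on the target distribution as an ideal low-pass filter with cutoff

$$\Omega=b^{-1}\sqrt{J\min\{\gamma k,\log n\}},\qquad \gamma=2W(1/e)=0.5569\ldots,$$

where $W$ is Lambert's function. For every Lipschitz loss contrast, the minimax error is its distance from the functions of bandwidth $(1\pm\epsilon)\Omega$, up to sampling error and an exponentially small remainder. Below the cutoff, one estimator succeeds without a noise model. Above the population cutoff, $k$-wise independent binary readers can reproduce the complete law of an independent panel that measures a different target. We deduce the order of the minimax regret under absolute loss for all $n,J,k$, and its exact constant for large panels. In the latter regime, independence of order $1.7955\ldots\log n$ is necessary and sufficient to match full independence.

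## 1 INTRODUCTION

A reader panel is hired to settle a comparison between predictors whose target nobody observes. Its designer can buy more objects, more readers per object, or readers whose mistakes are more nearly independent. The value of the first two purchases is well studied. The third is usually assumed to be free.

Anonymous (2026) showed that it has a price. For squared loss, multiplicative noise of small size $b$ and a fixed panel, uncorrelated errors leave a regret of order $b^3$ at every sample size. Third-order information lowers this floor to $b^4$. The proof exhibits two worlds with one observed law and different winners. These results are the first steps of a hierarchy. They leave open what information of order $k$ reveals about the target, how this depends on the loss and the panel size, and when further independence stops helping.

Two guesses are natural. Order $k$ identifies $k$ moments of the target, which suggests a resolution of $b/k$. Averaging uncorrelated readers suggests $b/\sqrt J$. The true population resolution is $b/\sqrt{Jk}$, and the transition is sharp.

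**The cutoff.** Theorem 1 reduces minimax validation, one loss contrast at a time, to approximation by band-limited functions. It identifies the bandwidth with its exact constant.

**Its two sides.** The upper bound uses only bounded errors and zero cross moments. The lower bound uses exchangeable binary readers that are truly $k$-wise independent, and one of its two worlds is fully independent.

**Its consequences.** Theorem 2 gives exact constants for model selection, for estimating the Bayes error, and for the size of the identified set. It also gives an exchange rate between objects and independence.

**How does this relate to earlier work?** For independent binary readings, Tian et al. (2017) and Vinayak et al. (2019) obtained the Wasserstein rates $1/J$ and $(J\log n)^{-1/2}$. Lee & Kennedy (2026) treat smooth mixing densities. Liu (2027) obtains the Wasserstein rate for independent readings with unknown laws, by comparing a multi-affine statistic with its Bernoulli version. We use a similar comparison. All of these results assume full conditional independence and determine rates up to constants.

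The link between nonsmooth functionals and best approximation comes from Lepski et al. (1999) and Cai & Low (2011). A sharp cutoff at $\sqrt{\log n}$ is familiar from deconvolution with known Gaussian noise (Butucea & Tsybakov, 2008). The moment problem was applied to sums of $k$-wise independent bits by Benjamini et al. (2012). Their bounds and those of Diakonikolas et al. (2010) compare such a sum with a binomial at a known bias. They suggest the scale $b/\sqrt{Jk}$ but do not address recovery of an unknown mixture. To our knowledge, the identification rate under limited independence, its sharp cutoff and the constant $\gamma$ are new.

## 2 PANELS, CONTRASTS AND BANDWIDTH

An object has an input $H$, a real target $T$ and readings $Z_j=T+\eta_j$ for $1\le j\le J$. We observe $(H,Z)$ on $n$ independent, identically distributed objects. The value $n=\infty$ means that the law of $(H,Z)$ is given.

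**Information of order $k$.** The class $\mathcal C_k$ contains the laws under which, given $(H,T)$, all errors lie in one interval of length $2b$ and

$$\mathbb E\Big[\prod_{j\in S}\eta_j\,\Big|\,H,T\Big]=0\qquad(1\le |S|\le k).\tag{1}$$

The interval and the error law are unknown and may vary with $(H,T)$. This covers errors with $|\eta_j|\le b$. It also covers labels $Z_j\in\{0,1\}$, where $T$ is the probability of a positive label and $b=1/2$.

The subclass $\mathcal B_k$ further requires that, given $(H,T)$, the readings take two values $2b$ apart and are exchangeable and $k$-wise independent. Thus $\mathcal B_J$ describes independent binary readers.

**Contrasts.** A comparison of two predictions asks for $\mathbb E\varphi(T)$, where $\varphi$ is the difference of their losses. Its minimax error over a class $\mathcal C$ is

$$\mathcal R_n(\varphi;\mathcal C)=\inf_{\widehat\Delta}\sup_{P\in\mathcal C}\mathbb E\big|\widehat\Delta-\mathbb E_P\varphi(T)\big|.$$

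**A small example.** Take four readers with values $\pm1$. In one world, $T=\pm1/2$ with equal probabilities and the readers are independent. In another, $T=\pm1$ with probability $1/8$ each, and otherwise $T=0$ and the readings have probabilities $(1-z_1z_2z_3z_4/4)/16$. These readers are 3-wise independent. In both worlds, products of two readings have mean $1/4$, the product of all four has mean $1/16$, and odd products have mean zero. The observed laws therefore agree. Yet the Bayes error $(1-\mathbb E|T|)/2$ is $25\%$ in the first world and $37.5\%$ in the second.

**Band-limited approximation.** A function of polynomial growth has *bandwidth $\omega$* if its Fourier transform is supported in $[-\omega,\omega]$. Let $A_\omega(\varphi)$ be the uniform distance on $\mathbb R$ from $\varphi$ to such functions. We use the classical facts (Akhiezer, 1956; Timan, 1963)

$$A_\omega(h)\le\frac{\pi}{2}\,\omega^{-N}\|h^{(N)}\|_\infty\quad(N\ge1),\qquad A_\omega(|t|)=\frac\beta\omega,\tag{2}$$

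where $\beta=0.28016\ldots$ is Bernstein's constant. A triangle wave of slope $\pm1$ and frequency $\omega'>\omega$ has $A_\omega=\pi/(2\omega')$. We also use Bernstein's inequality $\|G'\|_\infty\le\omega\|G\|_\infty$ for $G$ of bandwidth $\omega$.

## 3 INDEPENDENCE DETERMINES VALIDATION BANDWIDTH

Let $x_*=W(1/e)=0.27846\ldots$ be the root of $1+x+\log x=0$. For $2\le k\le J$ and $2\le n\le\infty$, put

$$\gamma=2x_*,\qquad \ell=\min\{\gamma k,\log n\},\qquad \Omega=\sqrt{J\ell}/b .$$

**Theorem 1 (The bandwidth law).** *For each $\epsilon\in(0,1)$ there is $c>0$ with the following property. If $1/c\le\ell\le cJ$, then for every $b>0$ and every bounded 1-Lipschitz $\varphi$,*

$$A_{(1+\epsilon)\Omega}(\varphi)-\frac{e^{-c\ell}}{\Omega}\ \le\ \mathcal R_n(\varphi;\mathcal B_k)\ \le\ \mathcal R_n(\varphi;\mathcal C_k)\ \le\ A_{(1-\epsilon)\Omega}(\varphi)+\frac{e^{-c\ell}}{\Omega}+\frac{\|\varphi\|_\infty}{\sqrt n}.$$

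A single frequency shows how abrupt the transition is. Take $n=\infty$. At $\xi=0.99\,\Omega$, the observed law determines $\mathbb E\sin(\xi T)$ up to an error exponentially small in $k$. At $\xi=1.01\,\Omega$, one observed law is compatible with values exponentially close to both $-1$ and $+1$.

For model selection, fix the input law and two predictors with $w\le|f(H)-g(H)|\le1$, and let $0<b\le w/3$. Their risk difference under absolute loss is $\Delta=\mathbb E[\,|T-f(H)|-|T-g(H)|\,]$. Choosing the worse predictor costs $|\Delta|$. Let $\mathcal V_n$ be the minimax expected cost over $\mathcal C_k$, with randomized choices allowed.

**Theorem 2 (Resolution of decisions).**

*(a) For all $2\le k\le J$ and $2\le n\le\infty$, with constants depending only on $w$,*

$$\mathcal V_n=\Theta\Big(\frac{b}{\sqrt{J\min\{k,\log n\}}}+\frac1{\sqrt n}\Big).$$

*(b) Fix $b$ and let $\ell\to\infty$, $\ell/J\to0$ and $J\ell/n\to0$. Over $\mathcal C_k$, the following values hold up to a factor $1+o(1)$.*

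| Quantity | Value |
|---|---|
| Minimax regret $\mathcal V_n$ | $\beta b/(2\sqrt{J\ell})$ |
| Minimax absolute error for the Bayes error $\mathbb E\min\{T,1-T\}$, with labels in $\{0,1\}$ | $\beta/(2\sqrt{J\ell})$ |
| Largest Wasserstein-1 distance between target laws that share an observed law ($n=\infty$) | $\pi b/\sqrt{\gamma Jk}$ |

### 3.1 A dependent panel can imitate an independent one exactly

**Proposition 3 (Two worlds).** *Under the conditions of Theorem 1, let $\varphi$ be 1-Lipschitz and possibly unbounded. There are $u\in\mathbb R$ and target laws $\Lambda_0,\Lambda_1$ on $[u-\epsilon b,u+\epsilon b]$, with equal means, such that*

$$\int\varphi\,d\Lambda_1-\int\varphi\,d\Lambda_0\ \ge\ 2A_{(1+\epsilon)\Omega}(\varphi)-e^{-c\ell}/\Omega .\tag{3}$$

*With readings in $\{u-b,u+b\}$, they have the following properties.*

1. *If $\ell=\gamma k$, either law read by independent readers gives exactly the same observed law as the other read by a suitable panel in $\mathcal B_k$.*
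2. *If $\ell=\log n<\gamma k$ and both are read by independent readers, the two $n$-object samples are within $e^{-c\ell}$ in total variation.*

*For $\varphi(t)=|t|$ one can take $u=0$.*

In case 1, no test on the readings can detect the dependence, however many objects it uses. The errors in both cases are at most $(1+\epsilon)b$. Rescaling therefore shows that Theorem 1 also holds under the narrower assumption $|\eta_j|\le b$.

The construction writes a high-frequency change of the target law as an $N$th derivative of a very small measure. We split the readers into two groups and divide the derivatives between them. The first group takes $k+1$ derivatives, which hides its change from all moments up to order $k$. The second takes $s$ more and is absorbed into the location of the target. Optimizing $s$ gives $s/k\to x_*$. Appendices A.2–A.5 carry this out.

## 4 FROM CROSS MOMENTS TO AN OPTIMAL COMPARISON

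Let $e_r$ be the elementary symmetric polynomial of degree $r$, and let $(J)_r=J!/(J-r)!$. For smooth $G$ and a center $t$, define

$$\Phi_tG(Z)=\sum_{r=0}^J G^{(r)}(t)\,\frac{e_r(Z_1-t,\dots,Z_J-t)}{(J)_r}.\tag{4}$$

This is the polar form, or blossom, of a Taylor polynomial (Ramshaw, 1989). Our estimator is $\Phi G=\Phi_{\bar Z}G$, centered at the panel mean. It begins with the usual bias correction $G(\bar Z)-G''(\bar Z)\widehat\sigma^2/(2J)$, where $\widehat\sigma^2$ is the sample variance of the readings.

**Proposition 4 (Recovery inside the band).** *Under the conditions of Theorem 1, let $G$ have bandwidth $(1-\epsilon)\Omega$ and $\|G'\|_\infty\le1$. For every law in $\mathcal C_k$,*

$$\big|\mathbb E[\Phi G\mid H,T]-G(T)\big|\le\frac{e^{-c\ell}}\Omega,\qquad \mathbb E\big[(\Phi G-G(T))^2\mid H,T\big]\le\frac{e^{(1-c)\ell}}{\Omega^2}.$$

*The same holds if $\ell$ is replaced, here and in $\Omega$, by any number in $[1/c,\min\{\gamma k,cJ\}]$.*

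The constant has a short heuristic explanation. Undoing the noise at frequency $\sqrt{2xJk}/b$, with $x<1$, amplifies errors by $e^{xk}$. Cross moments up to order $k$ fix the characteristic function of the mean error there to within $e^{k(1-x+\log x)/2}$. The product is small exactly when $1+x+\log x<0$. Appendix A.1 gives the proof.

**Proof of Theorem 1.** If two worlds have a gap $D$ and their samples have total variation distance $v$, every estimator errs by at least $D(1-v)/2$ in one of them. Proposition 3 and (2) give the lower bound.

For the upper bound, choose $G$ of bandwidth $(1-\epsilon)\Omega$ with $\|\varphi-G\|_\infty\le A_{(1-\epsilon)\Omega}(\varphi)+e^{-\ell}/\Omega$. Convolving $\varphi$ with a rescaled band-limited probability density gives a 1-Lipschitz function $G_1$ of the same bandwidth with $\|\varphi-G_1\|_\infty\le C/\Omega$. Bernstein's inequality for $G-G_1$ yields $\|G'\|_\infty\le C$.

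Average $\Phi G$ over the objects. By Proposition 4 and $n\ge e^\ell$,

$$|\text{bias}|\le\|\varphi-G\|_\infty+\frac{Ce^{-c\ell}}{\Omega},\qquad \text{standard deviation}\le\frac{\|\varphi(T)\|_{L^2}}{\sqrt n}+\frac{Ce^{-c\ell/2}}{\Omega}.\tag{5}$$

Decreasing $c$ completes the proof. ∎

Proposition 4 is conditional on the object, so (5) also applies to contrasts that depend on $H$. Appendix B uses this to prove Theorem 2.

## 5 DESIGN: WHICH PURCHASE SHARPENS A COMPARISON?

Consider the regime of Theorem 2(b).

**Objects and independence have an exchange rate.** Once $n$ exceeds $e^{\gamma k}\approx1.745^k$, further objects do not change the leading regret. Conversely, suppose that $\log n=o(J)$ and $J\log n=o(n)$. Order $k$ then matches the regret of a fully independent panel to first order if and only if

$$\liminf k/\log n\ \ge\ 1/\gamma=1.7955\ldots$$

**Readers and independence multiply.** Below that threshold, doubling $k$ has the same effect as doubling $J$.

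**Cross moments carry the whole value of independence.** The classes $\mathcal C_k$ and $\mathcal B_k$ have the same cutoff. In the worst case, nothing is gained to first order by knowing that the readers are binary, exchangeable and truly $k$-wise independent.

**Limits of the results.** When $\ell$ is bounded or proportional to $J$, we obtain the order of the regret but not its constant. For very smooth contrasts, the remainder in Theorem 1 can exceed the approximation term. The theorem therefore does not replace the small-noise floors for squared loss in Anonymous (2026). That work also assumes known error variances and exponential error means that do not vary with the target. Our upper bound needs neither assumption, and our hard worlds do not satisfy them.

## 6 CONCLUSION

A panel with limited independence reveals the target distribution up to a sharp frequency. The cutoff is $\sqrt{J\min\{2W(1/e)k,\log n\}}/b$. A comparison is limited by the part of its loss contrast that lies beyond this cutoff. The exact cutoff when $k$ is a fixed fraction of $J$ remains open.

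## A COMPLETE PROOF OF THE BANDWIDTH LAW

Rescale so that $b=1$. Positive constants $c,C$ depend only on $\epsilon$ and may change between lines. The symbol $o(\cdot)$ refers to $\ell\to\infty$ and $\ell/J\to0$, uniformly in everything except $\epsilon$. Inequalities are asserted once $\ell$ and $J/\ell$ are large enough. Since $\ell=o(\Omega)$ and $\Omega=o(J)$, both $e^{-cJ}$ and $e^{-c\Omega}$ are then smaller than $e^{-\ell}/\Omega$.

### A.1 The upper bound: proof of Proposition 4

Condition on $(H,T)$ throughout. Put

$$\omega=(1-\epsilon/2)\Omega,\qquad \kappa=(1-\epsilon/4)^2,\qquad \tau_0=\sqrt{\kappa\ell/J},\qquad m=\lfloor\ell/(2\gamma)\rfloor .$$

The only relation between $\ell$ and $k$ that we use is $2m\le k$.

**The center can be moved to the target.** Since $\partial_te_r(Z-t)=-(J-r+1)e_{r-1}(Z-t)$, the derivative of (4) telescopes:

$$\partial_t\Phi_tG=\frac{G^{(J+1)}(t)}{J!}\prod_j(Z_j-t).$$

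The readings and $T$ lie in an interval of length 2. By Bernstein's inequality, $|\Phi G-\Phi_TG|\le2(2e\omega/J)^J\le e^{-J}$. It remains to study

$$\Phi_TG-G(T)=\big(P_\eta(-i\partial)G\big)(T),\qquad P_\eta(\xi)=\sum_{r=1}^J(i\xi)^r\frac{e_r(\eta)}{(J)_r}.$$

**A multiplier bound.** Define the seminorm $[P]=\sup_{|\xi|\le\omega}(|P'(\xi)|+\omega|P''(\xi)|)$. For a polynomial $P$ with $P(0)=0$, the function $M(\xi)=P(\xi)/(i\xi)$ satisfies $|M|\le[P]$ and $|M'|\le[P]/\omega$ on $[-\omega,\omega]$. Extend $M$ linearly to zero at $\pm2\omega$, and by zero beyond. Cauchy–Schwarz and Plancherel give

$$\|\check M\|_1\le C(\|M\|_2\|M'\|_2)^{1/2}\le C[P].$$

The spectrum of $G'$ lies inside $(-\omega,\omega)$, so $P(-i\partial)G=\check M*G'$ is bounded by $C[P]$. It therefore suffices to prove

$$[\mathbb EP_\eta]\le e^{-c\ell}/\Omega,\qquad \mathbb E\big([P_\eta]^2\big)\le e^{(1-c)\ell}/\Omega^2.\tag{6}$$

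**Reduction to two values.** The errors lie in $[-2p,2q]$ for some $p,q\ge0$ with $p+q=1$. Given $\eta$, round each coordinate independently to an endpoint, preserving its mean. Multi-affine functions keep their conditional means. Hence (1) and $\mathbb EP_\eta$ are unchanged, and Jensen's inequality shows that $\mathbb E([P_\eta]^2)$ can only increase. We may thus assume that the errors are two-valued. Condition (1) then says that they are $k$-wise independent.

Let $V=\sum_j\eta_j$, and let $V_0$ be the corresponding sum of independent errors. Both lie in $[-2J,2J]$, and their first $2m$ moments agree. Hoeffding's lemma gives

$$\mathbb Ee^{tV_0}\le e^{Jt^2/2},\qquad\text{and hence}\qquad \mathbb EV^{2r}\le2(2Jr)^r\quad(1\le r\le m).\tag{7}$$

**A product representation.** Let $\Gamma$ have density $t^Je^{-t}/J!$ on $(0,\infty)$. Then $\mathbb E\Gamma^{-r}=1/(J)_r$ for $r\le J$, so

$$1+P_\eta(\xi)=\mathbb E_\Gamma F(\xi/\Gamma),\qquad F(\tau)=\prod_j(1+i\tau\eta_j).$$

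For complex $|\xi|\le2\omega$, the event $\Gamma<(1-\epsilon/4)J$ contributes at most

$$\frac1{J!}\int_0^{(1-\epsilon/4)J}(t+4\omega)^Je^{-t}dt\le e^{4\omega}\,\mathbb P\{\Gamma\le(1-\epsilon/4)J+4\omega\}\le e^{-cJ}.$$

By Cauchy's estimates, its contribution to the seminorm is also at most $e^{-cJ}$. On the complementary event, $|\xi/\Gamma|\le\tau_0$ for $|\xi|\le\omega$, and each derivative in $\xi$ supplies a factor at most $C/J$. Thus (6) follows from these two bounds for $j=1,2$:

$$\mathbb E\sup_{|\tau|\le\tau_0}|F^{(j)}(\tau)|^2\le J^je^{(1-c)\ell},\tag{8}$$

$$\sup_{|\tau|\le\tau_0}|\mathbb EF^{(j)}(\tau)|\le J^{j/2}e^{-c\ell}.\tag{9}$$

**Proof of (8).** Each error satisfies $\eta^2=4pq+2(q-p)\eta$, so the sum of squared errors is at most $J+2|V|$. Therefore

$$|F|^2\le\exp\{\kappa\ell(1+2|V|/J)\}\le e^{5\ell}.$$

Also $|F'/F|\le|V|+4J\tau_0$ and $|(F'/F)'|\le4J$. Hence $|F^{(j)}|\le C|F|(|V|+\sqrt{J\ell})^j$.

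Fix $\delta_0>0$ with $\kappa(1+2\delta_0)<1$. By (7), the event $|V|\le\delta_0J$ contributes at most $C(J\ell)^je^{\kappa(1+2\delta_0)\ell}$ to (8). Its complement contributes at most

$$Ce^{5\ell}(\delta_0J)^{2j-2m}\,\mathbb EV^{2m}\le Ce^{5\ell}(2Jm)^j\Big(\frac{2m}{\delta_0^2J}\Big)^{m-j}\le J^j.$$

**Proof of (9).** Put $L_+=\log(1+2iq\tau)$ and $L_-=\log(1-2ip\tau)$. Counting the errors equal to $2q$ gives

$$F=e^{a+\lambda V},\qquad a=J(pL_++qL_-),\qquad\lambda=(L_+-L_-)/2 .$$

Direct calculation gives $\operatorname{Re}a\le J\tau^2/2$, $|\operatorname{Im}\lambda|\le|\tau|$ and $|\operatorname{Re}\lambda|\le\tau^2$. It also gives $|a'|\le CJ|\tau|$, $|a''|\le CJ$ and $|\lambda'|+|\lambda''|\le C$. The entire function $\Psi(v)=\partial_\tau^je^{a+\lambda v}$ therefore satisfies

$$|\Psi(v)|\le C(|v|+\sqrt{J\ell})^j\exp\{\kappa\ell/2+\tau_0|\operatorname{Im}v|+\tau_0^2|\operatorname{Re}v|\}.\tag{10}$$

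We must bound $\mathbb E\Psi(V)$. Under full independence $\mathbb EF\equiv1$, so $\mathbb E\Psi(V_0)=0$.

Let $J'=J(1+1/m)$ and $h(v)=\mathrm{He}_m(v/\sqrt{J'})$, where $\mathrm{He}_m$ is the monic Hermite polynomial for the standard normal law. Cramér's inequality states that $\mathrm{He}_m(t)^2\le Cm!\,e^{t^2/2}$ for real $t$ (Abramowitz & Stegun, 1964, 22.14.17). Integrating the first bound in (7) against a normal density gives $\mathbb Ee^{V_0^2/(2J')}\le\sqrt{m+1}$. Consequently

$$\mathbb Eh(V)^2=\mathbb Eh(V_0)^2\le Cm!\sqrt m .$$

The expression $\{1-h(t)^2/h(v)^2\}/(v-t)$ is a polynomial in $t$ of degree $2m-1$. Its means under $V$ and $V_0$ agree, so

$$\Big|\mathbb E\frac1{v-V}-\mathbb E\frac1{v-V_0}\Big|\le\frac{Cm!\sqrt m}{|h(v)|^2\operatorname{dist}(v,[-2J,2J])}.\tag{11}$$

The zeros of $\mathrm{He}_m(\sqrt m\,\zeta)$ lie in $[-2,2]$, and their empirical law tends to the semicircle law (Gawronski, 1987). Hence, uniformly for $\zeta$ bounded away from $[-2,2]$,

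$$|\mathrm{He}_m(\sqrt m\,\zeta)|=m^{m/2}e^{mU(\zeta)+o(m)}.$$

Here $U$ is the logarithmic potential of the semicircle law. Writing $\zeta=z+1/z$ with $|z|>1$, it equals $\log|z|+\operatorname{Re}\{1/(2z^2)\}$. Its horizontal derivative $\operatorname{Re}(1/z)$ has the sign of $\operatorname{Re}\zeta$. So on each nonreal horizontal line, $U$ is smallest on the imaginary axis.

Set $x=\kappa x_*$ and $y=x^{-1/2}-x^{1/2}$. Then $\kappa\ell=(4x+o(1))m$ and $2U(\pm iy)=-\log x-x$. Apply Cauchy's formula to $\mathbb E\Psi(V)-\mathbb E\Psi(V_0)$, with $v=\sqrt{J'm}\,\zeta$ and $\zeta$ on the boundary of the rectangle

$$|\operatorname{Re}\zeta|\le R:=3\sqrt{J/m},\qquad|\operatorname{Im}\zeta|\le y .$$

By (10), (11) and Stirling's formula,

$$|\mathbb E\Psi(V)|\le J^{j/2}e^{o(m)}\oint(1+|\zeta|)^2\exp\Big\{m\Big(2x+2y\sqrt x-1-2U(\zeta)+\frac{C|\operatorname{Re}\zeta|}R\Big)\Big\}|d\zeta|.$$

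Take a large constant $R_0$. Where $|\operatorname{Re}\zeta|\le R_0$, the last term in the exponent is $o(1)$ and $U(\zeta)\ge U(iy)$. On the rest of the contour, $U(\zeta)\ge\log(|\zeta|-2)$ gives $-2U(\zeta)+C\le-2U(iy)-\log|\zeta|$. Thus

$$|\mathbb E\Psi(V)|\le J^{j/2}e^{m\{2x+2y\sqrt x-1-2U(iy)+o(1)\}}=J^{j/2}e^{m\{1+x+\log x+o(1)\}}.$$

The exponent is negative because $x<x_*$. This proves (9) and Proposition 4. ∎

### A.2 An approximation obstruction can be localized

For the lower bound, put $\delta=\epsilon/100$ and redefine $\omega=(1+\epsilon/2)\Omega$. Write $\|\nu\|$ for the total mass of $|\nu|$.

**Lemma 5.** *Let $\varphi$ be 1-Lipschitz and let $N$ be an integer in $[\ell/2,3\ell]$. There are $u\in\delta\mathbb Z$ and signed measures $\nu,\nu_N$ on $I_u=[u-\delta,u+\delta]$ such that*

$$\|\nu\|\le1,\qquad\|\nu_N\|\le\omega^{-N},\qquad\int h\,d\nu=\int h^{(N)}d\nu_N\quad(h\in C^N(I_u)),\tag{12}$$

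*and $\int\varphi\,d\nu\ge A_{(1+\epsilon)\Omega}(\varphi)-e^{-c\ell}/\Omega$. For $\varphi=|t|$ one can take $u=0$.*

*Proof.* Using uniform norms on $I_u$, define

$$K_u=\inf_{h\in C^N(I_u)}\big\{\|\varphi-h\|+\omega^{-N}\|h^{(N)}\|\big\}.$$

This is the distance from $(\varphi,0)$ to the subspace $\{(h,h^{(N)})\}$ in a weighted sum of two copies of $C(I_u)$. The Hahn–Banach theorem gives measures satisfying (12) with $\int\varphi\,d\nu=K_u$. For $\varphi=|t|$, we have $K_u=0$ unless $u=0$.

Constant functions show that $K_u\le\delta$. By (2), it suffices to prove, for every $K$ with $\sup_uK_u<K\le2\delta$, that

$$A_{(1+\epsilon)\Omega}(\varphi)\le K(1+e^{-c\ell})+e^{-c\Omega}.\tag{13}$$

Choose $h_u$ with $|\varphi-h_u|\le K$ and $|h_u^{(N)}|\le K\omega^N$ on $I_u$. Extend it to $\mathbb R$ by its Taylor polynomials of degree $N-1$ at the two endpoints. By (2), there is $G_u$ of bandwidth $(1+3\epsilon/4)\Omega$ with $\|h_u-G_u\|_\infty\le Ke^{-c\ell}$.

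We next bound the growth of $h_u$. Its Taylor remainder of order $N$ at $u$ is at most $K(\omega|t-u|)^N/N!$. Since $N=o(\Omega)$, we have $(\omega\delta)^N/N!\le e^{o(\Omega)}$. The Taylor polynomial of $h_u-\varphi(u)$ is therefore bounded by $e^{o(\Omega)}$ on $I_u$. A polynomial of degree below $N$ that is bounded by one on $I_u$ is bounded by $(2|t-u|/\delta)^N$ outside it, by Chebyshev's extremal inequality. Hence

$$|h_u(t)-\varphi(t)|\le e^{o(\Omega)}(|t-u|/\delta)^N\qquad(t\notin I_u).\tag{14}$$

Let $a=2e/\delta$ and $M=\lfloor\epsilon\Omega/(8a)\rfloor$. Let $\chi$ be the probability density proportional to $(\sin(at)/(at))^{2M}$. It has bandwidth $\epsilon\Omega/4$ and satisfies $\chi(t)\le C\sqrt M(a|t|)^{-2M}$. As $N=o(M)$,

$$\int_{|t|>\delta/2}(1+|t|/\delta)^N\chi(t)\,dt\le e^{-c\Omega}.\tag{15}$$

The functions $\chi_u(t)=\int_{|s-u|\le\delta/2}\chi(t-s)\,ds$, for $u\in\delta\mathbb Z$, are nonnegative and sum to one. If $t\notin I_u$, the integral involves only $|t-s|>\delta/2$. So (14) and (15) give

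$$\sum_u\chi_u(t)\,|G_u(t)-\varphi(t)|\le K(1+e^{-c\ell})+e^{-c\Omega}.$$

Each $\chi_uG_u$ has bandwidth $(1+\epsilon)\Omega$. The partial sums of $\sum_u\chi_uG_u$ are dominated by $|\varphi|+C$, so they converge as tempered distributions. The sum has the same bandwidth, which proves (13). ∎

### A.3 High derivatives can be absorbed by dependence

Translate so that $u=0$ and the readings are signs. Let $B^L_\mu$ be the law of the number of positive signs among $L$ independent signs of mean $\mu$. An exchangeable panel is determined by the law of its count. It is $k$-wise independent with mean $\mu$ exactly when that count has the first $k$ moments of $B_\mu^J$, because factorial moments give the probabilities that specified readers are all positive.

For $|\mu|\le\delta$, define the signed measure $D^{L,r}=\partial_\mu^rB^L_\mu/(L)_r$. Its generating function is

$$\Big(\frac{t-1}2\Big)^r\Big(\frac{1-\mu}2+\frac{1+\mu}2\,t\Big)^{L-r}.$$

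Thus $D^{L,r}*D^{L',r'}=D^{L+L',r+r'}$, and every translate of $D^{L,r}$ annihilates polynomials of degree below $r$.

The ratio $D^{L,r}/B_\mu^L$ is the average of all products of $r$ distinct scores $Z_j/(1+\mu Z_j)$. Under $B^L_\mu$ the scores are independent and centered, with variance $(1-\mu^2)^{-1}$. Therefore

$$\sum_y\frac{D^{L,r}(y)^2}{B^L_\mu(y)}\le\sigma_{L,r}^2:=\binom Lr^{-1}(1-\delta^2)^{-r},\qquad |D^{L,r}|\le2^rB^L_\mu .\tag{16}$$

The Kullback–Leibler divergence between signs of means $\mu+h$ and $\mu$ is

$$\mathrm{kl}(\mu+h,\mu)=h^2\int_0^1\frac{1-t}{1-(\mu+th)^2}\,dt.\tag{17}$$

For $z=2y/L-1$ and $|\mu|\le1/4$, the standard Stirling bounds give

$$\frac{e^{-L\,\mathrm{kl}(z,\mu)}}{\sqrt{2L}}\le B^L_\mu(y)\le\frac{e^{-L\,\mathrm{kl}(z,\mu)}}{\max\{1,\sqrt{L(1-z^2)}\}}\le\frac C{\sqrt L}\,e^{-(1-\delta/2)L\,\mathrm{kl}(z,\mu)}.\tag{18}$$

The last step follows by treating $|z|\le1/2$ and $|z|>1/2$ separately.

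**Lemma 6.** *Suppose $\ell=\gamma k$. Put $r=k+1$, $s=\lfloor x_*r\rfloor$ and $N=r+s$. For $|\mu|\le\delta$ there is a finite decomposition $\partial_\mu^NB_\mu^J=\sum_a\psi_a$, measurable in $\mu$, such that each $\psi_a$ annihilates polynomials of degree at most $k$ and*

$$|\psi_a|\le\theta_aB^J_{\mu_a},\qquad|\mu_a|\le3\delta,\qquad\sum_a\theta_a\le\{(1+4\delta)\Omega\}^N .$$

*Proof.* Let $J_1=\lfloor(1-\delta)J/2\rfloor$ and $J_2=J-J_1$. For $0\le a\le J_2$ define

$$\psi_a(y+a)=(J)_N\,D^{J_2,s}(a)\,D^{J_1,r}(y).$$

The convolution identity gives the decomposition, and $r=k+1$ gives the vanishing moments. For $0\le y\le J_1$ write

$$z_1=2y/J_1-1,\qquad z_2=2a/J_2-1,\qquad z=(J_1z_1+J_2z_2)/J .$$

*Central terms: $|z_2-\mu|\le2\delta$.* Put $\mu_a=(J_1\mu+J_2z_2)/J$ and $J_0=\lfloor\delta J\rfloor$. Apply Cauchy–Schwarz to $D^{J_1,r}=D^{J_1-J_0,r}*B_\mu^{J_0}$ to obtain

$$D^{J_1,r}(y)^2\le\sigma^2_{J_1-J_0,r}\,\big(\max B_\mu^{J_0}\big)\,B_\mu^{J_1}(y).$$

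By (18),

$$|D^{J_1,r}(y)|\le C\sigma_{J_1-J_0,r}\,J^{-1/2}\exp\{-\tfrac12(1-\delta/2)J_1\,\mathrm{kl}(z_1,\mu)\}.\tag{19}$$

Let $h=z_1-\mu$, so that $z-\mu_a=hJ_1/J$. For $0\le t\le1$ and $X=|\mu+th|$,

$$|\mu_a+thJ_1/J|\le3\delta+(X+\delta)/2\le\max\{X,7\delta\}.$$

Since $1-\max\{X,7\delta\}^2\ge(1-X^2)(1-49\delta^2)$, formula (17) gives

$$J\,\mathrm{kl}(z,\mu_a)\le\frac{J_1^2\,\mathrm{kl}(z_1,\mu)}{J(1-49\delta^2)}\le\tfrac12(1-\delta/2)J_1\,\mathrm{kl}(z_1,\mu).$$

Combining this with (19) and the lower bound in (18), we may take $\theta_a=CJ^N\sigma_{J_1-J_0,r}|D^{J_2,s}(a)|$.

By (16), $\sum_a|D^{J_2,s}(a)|\le\sigma_{J_2,s}$. Both $J_1-J_0-r$ and $J_2-s$ exceed $(1-4\delta)J/2$. Using $\binom Lr\ge(L-r)^r/r!$, the central weights sum to at most

$$C(1+3\delta)^N(2J)^{N/2}\sqrt{r!\,s!}\,.$$

Stirling's formula and $\log x_*=-1-x_*$ give

$$r!\,s!=e^{o(N)}(r/e)^Nx_*^{\,s}=e^{o(N)}(re^{-1-x_*})^N=e^{o(N)}(x_*r)^N .$$

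Since $\Omega^2=2x_*Jk$, the central sum is at most $\{(1+3\delta+o(1))\Omega\}^N$.

*Outer terms: $|z_2-\mu|>2\delta$.* Put $\mu_a=\mu+\delta\operatorname{sgn}(z_2-\mu)$ and $\lambda=\operatorname{artanh}\mu_a-\operatorname{artanh}\mu$. Then $\delta\le|\lambda|\le3\delta/2$.

The difference $\mathrm{kl}(z,\mu)-\mathrm{kl}(z,\mu_a)$ is affine in $z$ with slope $\lambda$, and it is nonnegative at $z=\mu_a$. Also, $\mathrm{kl}(\cdot,\mu)$ has second derivative at least one, and $|z_1-z|\ge|z_2-z|$. Hence

$$\begin{aligned}\tfrac{J_1}J\mathrm{kl}(z_1,\mu)+\tfrac{J_2}J\mathrm{kl}(z_2,\mu)-\mathrm{kl}(z,\mu_a)&\ge\lambda(z-\mu_a)+\tfrac12(z_2-z)^2\\&\ge\lambda(z_2-\mu_a)-\tfrac12\lambda^2\ \ge\ \delta^2/4 .\end{aligned}$$

By (16) and (18), we may take $\theta_a=(2J)^N\sqrt{2J}\,e^{-\delta^2J/4}$. There are at most $J+1$ such terms, and $(2J/\Omega)^N=e^{o(J)}$. Their sum is therefore at most $\Omega^N$. Adding the two parts proves the lemma. ∎

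### A.4 Identical observed laws: Proposition 3, case 1

Apply Lemma 5 with the $N$ of Lemma 6. By (12), $\nu$ annihilates affine functions. After adding a common atom to its positive and negative parts, write $\nu=\nu^+-\nu^-$, where each part has mass $1/2$. Then

$$\int B^J_\mu\,d\nu^+-\int B^J_\mu\,d\nu^-=\int\sum_a\psi_a\,d\nu_N .\tag{20}$$

Give the pairs $(\mu,a)$ the measure $\theta_a(\mu)\,|\nu_N|(d\mu)$. Its total mass $\alpha$ satisfies

$$\alpha\le\{(1+4\delta)/(1+\epsilon/2)\}^N\le e^{-c\ell}.$$

Let $\Pi$ be its image under $(\mu,a)\mapsto\mu_a$, and define

$$\Lambda_0=\frac{\nu^-+\Pi}{1/2+\alpha},\qquad\Lambda_1=\frac{\nu^++\Pi}{1/2+\alpha}.$$

These laws are supported in $[-3\delta,3\delta]$ and have equal means. They satisfy (3) by Lemma 5 and (2).

In world 0, all readers are independent given $T$. In world 1, they are independent on the component $\nu^+$. On the component labelled $(\mu,a)$, they are exchangeable with count law

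$$B^J_{\mu_a}-\varsigma(\mu)\,\psi_a/\theta_a,\qquad\varsigma=d\nu_N/d|\nu_N|\in\{\pm1\}.$$

Terms with $\theta_a=0$ carry no mass and are omitted. By Lemma 6, this count law is nonnegative and has the mass and first $k$ moments of $B^J_{\mu_a}$. Mixing components with the same target preserves these moments, so world 1 belongs to $\mathcal B_k$.

The perturbations cancel the right side of (20). The two count laws therefore coincide, and by exchangeability so do the laws of the full panels. To make world 1 the independent one, apply the opposite perturbations in world 0. ∎

### A.5 The sampling obstruction: Proposition 3, case 2

Apply Lemma 5 with $N=\lfloor\ell\rfloor$ and define $\nu^\pm$ as above. If $\nu_N=0$, then $\nu=0$ and two equal worlds suffice. Otherwise put $\Pi=|\nu_N|/\|\nu_N\|$ and, for $0<\alpha<1$,

$$\Lambda_0=2(1-\alpha)\nu^-+\alpha\Pi,\qquad\Lambda_1=2(1-\alpha)\nu^++\alpha\Pi .$$

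Let $Q_0,Q_1$ be the count laws under independent readers. By (12), Cauchy–Schwarz and (16),

$$\chi^2(Q_1\|Q_0)\le\frac4\alpha\sum_y\frac{\big(\int\partial_\mu^NB_\mu^J(y)\,d\nu_N\big)^2}{\int B_\mu^J(y)\,d\Pi}\le\frac{4\,N!\,J^N}{\alpha\,\omega^{2N}(1-\delta^2)^N}\le\frac{e^{-(1+c_1)\ell}}\alpha$$

for some $c_1>0$. The last step uses Stirling's formula and $(1+\epsilon/2)^2(1-\delta^2)>1$.

Take $\alpha=e^{-c_1\ell/2}$. Then (3) holds. Since $n=e^\ell$, Pinsker's inequality bounds the total variation between the samples by $e^{-c_1\ell/4}$. ∎

## B DECISION CONSTANTS: PROOF OF THEOREM 2

Write $\varphi_H(t)=|t-f(H)|-|t-g(H)|$.

### B.1 Indistinguishable worlds give opposite winners

Take two target laws $\Lambda_0,\Lambda_1$ on $[-b,b]$ with equal means and $\int|t|\,d(\Lambda_1-\Lambda_0)=2\rho$, together with their panels. Given $H$, let $\varsigma=\operatorname{sgn}(g-f)$. Toss a fair coin to place the target and its readings by one of the maps

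$$t\mapsto f+\varsigma t,\qquad t\mapsto g-\varsigma t .$$

The two target ranges are disjoint because $b\le w/3$, so the resulting law lies in $\mathcal C_k$. For $|t|\le b$,

$$\varphi_H(f+\varsigma t)=|t|+t-|g-f|=-\varphi_H(g-\varsigma t).$$

Using $\Lambda_1$ at $f$ and $\Lambda_0$ at $g$ gives $\Delta=\rho$. Exchanging them gives $\Delta=-\rho$. If the original $n$-object samples have total variation distance $v$, the new samples have distance at most $2v$. Hence

$$\mathcal V_n\ge\rho(1-2v)/2.\tag{21}$$

### B.2 Exact constants

**Regret.** Proposition 3 for $|t|$, together with (2) and (21), gives $\liminf\Omega\mathcal V_n\ge\beta/2$.

For the upper bound, we first localize the approximation error at a kink. Choose $G_0$ of bandwidth one within $\beta+\epsilon$ of $|t|$, and put $\chi(t)=(\sin(\epsilon t)/(\epsilon t))^2$. The second derivative of $|t|(1-\chi(t))$ is $O(\epsilon)$, with an absolute constant. By (2), this function is within $O(\epsilon)$ of some $G_1$ of bandwidth one. Then $G_2=\chi G_0+G_1$ has bandwidth $1+2\epsilon$ and

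$$\big||t|-G_2(t)\big|\le\beta\chi(t)+O(\epsilon).$$

With $\omega=(1-\epsilon)\Omega/(1+2\epsilon)$, approximate $\varphi_H$ by $\{G_2(\omega(t-f))-G_2(\omega(t-g))\}/\omega$. Since $\omega w\to\infty$, the uniform error is at most $(\beta+O(\epsilon)+o(1))/\Omega$. By (5), we obtain an estimate $\widehat\Delta$ with bias at most $\rho=(\beta+O(\epsilon))/\Omega$. Its centered part $\zeta$ satisfies $\mathbb E\zeta^2=o(\rho^2)$.

Following the randomization in Manski (2007), choose $g$ with probability $1/2+\widehat\Delta/(2\rho)$, clipped to $[0,1]$. The expected regret is at most

$$\mathbb E\,\frac{|\Delta|\,(2\rho+|\zeta|-|\Delta|)_+}{2\rho}\le\frac{\mathbb E(2\rho+|\zeta|)^2}{8\rho}=(1+o(1))\frac\rho2 .$$

Letting $\epsilon\to0$ proves the first row of the table.

**Bayes error.** Here $b=1/2$ and $\min\{T,1-T\}=1/2-|T-1/2|$ with $T\in[0,1]$. The upper bound follows from (2) and (5). For the lower bound, translate the worlds of Proposition 3 for $|t|$ by $1/2$. Their readings then lie in $\{0,1\}$.

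**Wasserstein distance.** Two worlds with one observed law give the same mean to $\Phi G$. By (2) and (5), their means of any bounded 1-Lipschitz function differ by at most $\pi/((1-\epsilon)\Omega)+o(1/\Omega)$. Kantorovich duality gives the upper bound. Proposition 3, applied to a triangle wave of frequency $(1+2\epsilon)\Omega$, gives the matching lower bound as $\epsilon\to0$.

### B.3 The order for all parameters

Fix $\epsilon=1/2$. Choose a large $\ell_0$ and a small $c_0$ such that, for $\ell_0\le\ell\le c_0J$, both propositions apply and (21) gives $\mathcal V_n\ge c/\Omega$. Note that $\log2\le\ell\le\gamma J$ always holds.

**Upper bound.** Choosing by the sign of an estimate costs at most its mean absolute error. The number $\ell'=\min\{\ell,c_0J\}$ is comparable to $\ell$. If $\ell'\ge\ell_0$, use (2) and (5) with $\ell'$. Otherwise $\ell$ is bounded, and we average $\varphi_H(\bar Z)$. Uncorrelated errors give this estimate a bias of at most $2b/\sqrt J$, and its variance is at most $1/n$.

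**Lower bound.** Suppose first that $\max\{\ell,\ell_0\}\le c_0J/2$. Increasing $k$ and $n$ cannot increase $\mathcal V_n$. Doing so if necessary brings $\ell$ into $[\ell_0,c_0J]$ and changes it by at most a constant factor. This gives $\mathcal V_n\ge c/\Omega$.

Otherwise $J\le C\ell$. There are two laws on $[-b,b]$ with the same first $J$ moments whose means of $|t|$ differ by at least $cb/J$ (Cai & Low, 2011, Lemma 1). Independent readers with values $\pm b$ give them the same observed law. So (21) again gives $\mathcal V_n\ge c/\Omega$.

Finally, for finite $n$, take noiseless readers. Let $T=f(H)$ with probability $1/2\pm1/(8\sqrt n)$ and $T=g(H)$ otherwise. The two risk differences have opposite signs and magnitude at least $w/(4\sqrt n)$. The Kullback–Leibler divergence between the samples is at most $1/4$. Hence $\mathcal V_n\ge cw/\sqrt n$, which completes the proof of Theorem 2. ∎
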